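# Poisson convergence in the $k$-partitioning problem from two moments

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fix $k\ge2$ and split $N$ independent uniform random variables on $[0,1]$ into $k$ groups of equal cardinality. Bovier and Kurkova showed that the rescaled vectors of differences between the group sums converge to a Poisson point process in dimension $k-1$. We give a short proof whose estimates on partitions involve only single partitions and pairs. An exponentially small Gaussian perturbation of the weights replaces all higher moments. We also correct the constant in the limiting intensity for $k\ge3$, and obtain the corresponding Poisson limit when the cardinalities are unrestricted.

## 1. Introduction.

In number partitioning, $N$ weights are to be divided into $k$ groups with nearly equal sums. A division is described by a spin configuration $\sigma\in\{1,\dots,k\}^N$, whose *blocks* are the sets $\{n:\sigma_n=a\}$. Throughout, $k\ge2$ is fixed and the weights $X_1,\dots,X_N$ are independent and uniform on $[0,1]$. The quality of $\sigma$ is recorded by the vector $Y(\sigma)$ with coordinates
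$$
Y^\beta(\sigma)=\sum_{n=1}^N X_n\big(\mathbf 1_{\{\sigma_n=\beta\}}-\mathbf 1_{\{\sigma_n=\beta+1\}}\big),\qquad \beta=1,\dots,k-1. \tag{1.1}
$$

Mertens [Mer] predicted that the best partitions behave as though their costs were independent. For $k=2$ this was proved by Borgs, Chayes and Pittel [BCP], and later extended to other energy levels in [BCMN]. Bovier and Kurkova [BK1] treated all $k$ in the *restricted* problem, where $k$ divides $N$ and every block has $N/k$ elements.

To state their result, identify restricted configurations that differ by a permutation of the spin values. Let $\Sigma_N$ contain one representative of each class, chosen in any deterministic way. By Stirling's formula,
$$
|\Sigma_N|\sim S(k,N):=k^N(2\pi N)^{\frac{1-k}2}k^{\frac k2}(k!)^{-1}. \tag{1.2}
$$

**Theorem 1.1:** *Let $V^\beta(\sigma)=a_N|Y^\beta(\sigma)|$, where*
$$
a_N=k^{\frac N{k-1}}(2\pi N)^{-1}k^{\frac{2k-1}{2k-2}}(k!)^{\frac{-1}{k-1}}\,2\sqrt6 . \tag{1.3}
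$$
*As $N\to\infty$ through multiples of $k$, the process $\sum_{\sigma\in\Sigma_N}\delta_{(V^1(\sigma),\dots,V^{k-1}(\sigma))}$ converges weakly to the Poisson point process on $\mathbb R_+^{k-1}$ of constant intensity*
$$
\kappa_k=\sqrt{2^{k-1}/k}.
$$
*Equivalently, with $\kappa_k^{1/(k-1)}a_N$ in place of $a_N$, the limiting intensity measure is Lebesgue measure.*

**Remark: The constant.** The scaling (1.3) is that of Theorem 1.1 in the 2004 preprint of [BK1], where the intensity is given as $1$. This agrees with $\kappa_k$ only for $k=2$. The correlation matrix of $Y(\sigma)$ is tridiagonal with entries $1$ and $-1/2$. Its determinant is $k/2^{k-1}=\kappa_k^{-2}$, but is taken there to be $1$. Apart from this correction, the statement above is theirs.

**Remark: Integer weights.** The variables $\lceil MX_n\rceil$ are uniform on $\{1,\dots,M\}$. Replacing $X_n$ by $\lceil MX_n\rceil/M$ moves every $V^\beta(\sigma)$ by at most $a_NN/M$. The limit is therefore unchanged if $k^{N/(k-1)}/M\to0$, which recovers Theorem 1.2 of [BK1] with the same correction.

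The proof in [BK1] computes factorial moments of every order $l$. Its hard part is the analysis of linear dependences among $Y(\sigma^1),\dots,Y(\sigma^l)$, carried out in their Lemmas 3.2, 3.4 and 4.1. The later treatments [BK2, BCMN] of related problems also estimate $l$-tuples for every $l$.

Here $l\le2$ suffices. We add to the weights a Gaussian noise that is too small to change their law appreciably, but large enough to move each rescaled point by many mean spacings. A bound on pairs shows that the nearly optimal partitions are pairwise almost orthogonal. Their displacements are Gaussian, so *pairwise* near-orthogonality makes them *jointly* almost independent. The Poisson law then comes from the law of small numbers, and a variance bound shows that its intensity is deterministic.

The idea of deriving Poisson statistics from a Gaussian perturbation is taken from Biskup and Louidor [BL], who used it for the free field. Yakir and Zeitouni [YZ] applied it to small values of Gaussian trigonometric polynomials. Both papers conclude through a theorem of Liggett [Li], and the underlying principle goes back to Dobrushin [Do]. Our weights are not Gaussian, so we replace exact invariance by a total variation bound. We also let the displacements grow, which makes Liggett's theorem unnecessary. The separation of typical, full-rank and degenerate pairs follows [BK1], as does the inequality $\theta(s)<1$ in Section 3. No result of these papers is assumed.

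Section 2 contains a general two-moment criterion. Section 3 applies it, using two lemmas proved in Section 4. Section 5, which is not needed for Theorem 1.1, treats the unrestricted problem left as a conjecture in [BK1].

## 2. A general Poisson limit theorem.

Fix $d\ge1$ and write $X=(X_1,\dots,X_N)$. In this section $\Sigma_N$ is any finite set, the $U_\sigma$, $\sigma\in\Sigma_N$, are deterministic $d\times N$ matrices, and $\lambda_N\ge N^2$. Put
$$
Z_\sigma=\lambda_NU_\sigma X,\qquad L=\ln N,\qquad B=\{z\in\mathbb R^d:|z|\le L^2\}.
$$

*Notation.* We always take $N$ large. Constants $C$ may change from line to line. They and all error terms are uniform in $\sigma$ and $\tau$.

**Theorem 2.1:** *Suppose that there are a number $\rho>0$ and sets $\mathcal R_N$ of ordered pairs of distinct elements of $\Sigma_N$ with the following properties.*

*(i) $U_\sigma U_\sigma^T=I+O(N^{-1/3})$ for $\sigma\in\Sigma_N$, and $U_\sigma U_\tau^T=O(N^{-1/3})$ for $(\sigma,\tau)\in\mathcal R_N$.*

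*(ii) Each $Z_\sigma$ has a density $p_\sigma\le C/|\Sigma_N|$, each $(Z_\sigma,Z_\tau)$ with $(\sigma,\tau)\in\mathcal R_N$ has a density $p_{\sigma,\tau}$, and*
$$
\sup_B\Big|\sum_{\sigma\in\Sigma_N}p_\sigma-\rho\Big|\to0,\qquad
\sup_{B\times B}\Big|\sum_{(\sigma,\tau)\in\mathcal R_N}p_{\sigma,\tau}-\rho^2\Big|\to0 .
$$

*(iii) $\displaystyle\sum_{\sigma\ne\tau,\ (\sigma,\tau)\notin\mathcal R_N}\mathbb P(Z_\sigma\in B,\ Z_\tau\in B)\to0$.*

*Then $\sum_{\sigma\in\Sigma_N}\delta_{Z_\sigma}$ converges weakly to the Poisson point process on $\mathbb R^d$ of constant intensity $\rho$.*

*Proof.* Weak convergence of point processes is equivalent to convergence of their Laplace functionals at every continuous, compactly supported $f\ge0$ [Kal, Chapter 4]. So we must show that
$$
\Lambda_N:=\mathbb E\exp\Big(-\sum_\sigma f(Z_\sigma)\Big)\to e^{-\rho\mu},\qquad \mu:=\int(1-e^{-f}). \tag{2.1}
$$
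Since $\sum_\sigma p_\sigma\le C$, approximation in $L^1$ allows us to assume that $f$ is Lipschitz.

*Step 1: Adding noise.* Let $G$ be a standard Gaussian vector in $\mathbb R^N$, independent of $X$, and let $\varepsilon=L/\lambda_N$. Given $G$, the vector $X+\varepsilon G$ is uniform on a translate of the unit cube. Its law is thus within total variation distance $\varepsilon\sum_n|G_n|$ of the law of $X$. This bound has mean at most $N\varepsilon\to0$, so
$$
\Lambda_N=\mathbb E\exp\Big(-\sum_\sigma f(Z_\sigma+LU_\sigma G)\Big)+o(1). \tag{2.2}
$$

*Step 2: Discarding distant points.* Let $J=\{\sigma:Z_\sigma\in B\}$. As $f$ has compact support, a term with $\sigma\notin J$ vanishes unless $|U_\sigma G|\ge L/2$. Integrating first over $X$ and using $p_\sigma\le C/|\Sigma_N|$, we get
$$
\mathbb E\sum_{\sigma\notin J}f(Z_\sigma+LU_\sigma G)\le C\,\max_\sigma\mathbb P\big(|U_\sigma G|\ge L/2\big)\int f .
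$$
This tends to zero, because $\mathbb E|U_\sigma G|^2\le C$ by (i). The sum in (2.2) may therefore be restricted to $J$.

*Step 3: Making the displacements independent.* By (ii), $\mathbb E|J|\le CL^{2d}$. By Markov's inequality and (iii), with probability tending to one, $|J|\le L^{2d+1}$ and all pairs of distinct elements of $J$ belong to $\mathcal R_N$. Condition on such an $X$.

The vector $(U_\sigma G)_{\sigma\in J}$ is then centred Gaussian. By (i), its covariance matrix $\Gamma$ satisfies $\|\Gamma-I\|\le C|J|N^{-1/3}$ in the Hilbert–Schmidt norm. It has the law of $\Gamma^{1/2}g$, where $g=(g_\sigma)_{\sigma\in J}$ consists of independent standard Gaussian vectors in $\mathbb R^d$. Since $|\sqrt x-1|\le|x-1|$ for $x\ge0$,
$$
\mathbb E|\Gamma^{1/2}g-g|^2=\|\Gamma^{1/2}-I\|^2\le\|\Gamma-I\|^2 .
$$
The function $y\mapsto\exp(-\sum_{\sigma\in J}f(Z_\sigma+Ly_\sigma))$ has Lipschitz constant at most $CL|J|^{1/2}$. Replacing $(U_\sigma G)_{\sigma\in J}$ by $g$ thus changes its conditional expectation by at most $CL|J|^{3/2}N^{-1/3}=o(1)$. After this replacement the conditional expectation factorizes. With $g_0$ standard Gaussian in $\mathbb R^d$, we obtain
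$$
\Lambda_N=\mathbb E\prod_{\sigma\in J}\big(1-h(Z_\sigma)\big)+o(1),\qquad h(z):=\mathbb E\big[1-e^{-f(z+Lg_0)}\big]. \tag{2.3}
$$

*Step 4: Two moments.* The function $h$ is the convolution of $1-e^{-f}$ with the density of $Lg_0$. Hence
$$
0\le h\le\mu L^{-d},\qquad \int h=\mu,\qquad \int_{B^c}h\le\mu\,\mathbb P(|g_0|\ge L/2)\to0 .
$$
Let $T=\sum_{\sigma\in J}h(Z_\sigma)$. By (ii), $\mathbb ET\to\rho\mu$. In the expansion of $\mathbb ET^2$, the diagonal contributes at most $\mu L^{-d}\,\mathbb ET=o(1)$. The pairs in $\mathcal R_N$ contribute $\rho^2\mu^2+o(1)$ by (ii), and the remaining pairs contribute $o(1)$ by (iii). So $T\to\rho\mu$ in probability. Finally,
$$
\Big|\prod_{\sigma\in J}\big(1-h(Z_\sigma)\big)-e^{-T}\Big|\le\sum_{\sigma\in J}h(Z_\sigma)^2\le\mu L^{-d}\,T,
$$
and (2.1) follows from (2.3). $\diamondsuit$

## 3. Application to restricted partitions.

We return to the set $\Sigma_N$ of Section 1, put $d=k-1$, and pass to isotropic coordinates. Write $Y(\sigma)=\sum_nX_nv_{\sigma_n}$, where $v_a\in\mathbb R^d$ has coordinates $v_a^\beta=\mathbf 1_{\{a=\beta\}}-\mathbf 1_{\{a=\beta+1\}}$. The matrix $A=\sum_{a=1}^kv_av_a^T$ is tridiagonal with entries $2$ and $-1$. It is positive definite, with $\det A=k$. The vectors $e_a=\sqrt k\,A^{-1/2}v_a$ satisfy
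$$
\sum_{a=1}^ke_a=0,\qquad \frac1k\sum_{a=1}^ke_ae_a^T=I. \tag{3.1}
$$
Let $U_\sigma$ have $n$th column $N^{-1/2}e_{\sigma_n}$, and let $\lambda_N=S(k,N)^{1/d}$. Then
$$
Z_\sigma=\lambda_N\sqrt{k/N}\,A^{-1/2}Y(\sigma). \tag{3.2}
$$
For a pair $(\sigma,\tau)$ set $N_{ab}=\#\{n:\sigma_n=a,\ \tau_n=b\}$. Let $\mathcal R_N$ consist of the pairs in $\Sigma_N^2$ such that
$$
|N_{ab}-N/k^2|\le N^{2/3}\quad\text{for all }a,b. \tag{3.3}
$$
For large $N$ this forces $\sigma\ne\tau$.

**Proposition 3.1:** *With these choices, the hypotheses of Theorem 2.1 hold with $\rho=(6/\pi)^{d/2}$.*

*Proof of Theorem 1.1.* By (1.2) and (1.3), $a_N=\lambda_N\sqrt{k/N}\sqrt{12/\pi}$. Hence $a_NY(\sigma)=\sqrt{12/\pi}\,A^{1/2}Z_\sigma$. By the proposition and Theorem 2.1, these points converge to a Poisson process on $\mathbb R^d$ of intensity
$$
(6/\pi)^{d/2}(12/\pi)^{-d/2}(\det A)^{-1/2}=2^{-d/2}k^{-1/2}.
$$
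Taking absolute values of the coordinates is a continuous proper map, so it preserves the convergence. It multiplies the intensity by $2^d$, which gives $\kappa_k$. $\diamondsuit$

The proposition rests on two lemmas, proved in Section 4. The first is a classical local limit theorem. Let $\varphi_p(x)=(6/\pi)^{p/2}e^{-6|x|^2}$ be the centred Gaussian density on $\mathbb R^p$ with covariance $I/12$.

**Lemma 3.2:** *Fix a finite set $W\subset\mathbb R^p$ with $|W|^{-1}\sum_{w\in W}ww^T=I$. Let $w_1,\dots,w_N\in W$, where each $w\in W$ occurs $N_w=N/|W|+O(N^{2/3})$ times. Then $N^{-1/2}\sum_n(X_n-\frac12)w_n$ has density $\varphi_p+o(1)$, uniformly on $\mathbb R^p$ and in the choice of the $w_n$.*

For the second, note that the subsets of $\{1,\dots,N\}$ that are both unions of blocks of $\sigma$ and unions of blocks of $\tau$ form an algebra. We call its atoms $D_1,\dots,D_q$ the *components* of $(\sigma,\tau)$.

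**Lemma 3.3:** *If $\sigma$ and $\tau$ have no empty blocks and $(\sigma,\tau)$ has $q$ components, then*
$$
\mathbb P(Z_\sigma\in B,\ Z_\tau\in B)\le N^C\,k^{-N}\,k^{-N\frac{k-q}{k-1}} .
$$

*Proof of Proposition 3.1.* **(i)** By (3.1), $U_\sigma U_\sigma^T=I$. For $(\sigma,\tau)\in\mathcal R_N$,
$$
U_\sigma U_\tau^T=\sum_{a,b}\Big(\frac{N_{ab}}N-\frac1{k^2}\Big)e_ae_b^T=O(N^{-1/3}).
$$

**(ii)** By Hoeffding's inequality [Ho], a binomial variable with $N$ trials deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/N}$. So among all $k^{2N}$ pairs of configurations, the number violating (3.3) is at most
$$
2k^2\,k^{2N}e^{-2N^{1/3}}. \tag{3.4}
$$
Comparing with (1.2), we get $|\mathcal R_N|\sim|\Sigma_N|^2\sim\lambda_N^{2d}$.

The columns of $U_\sigma$ sum to zero, so $U_\sigma X$ does not change when the $X_n$ are centred. Apply Lemma 3.2 with $W=\{e_a\}$ and with $W=\{(e_a,e_b)\}$; both sets are admissible by (3.1). For $\sigma\in\Sigma_N$ and $(\sigma,\tau)\in\mathcal R_N$ respectively, it gives
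$$
p_\sigma(z)=\lambda_N^{-d}\big(\varphi_d(z/\lambda_N)+o(1)\big),\qquad
p_{\sigma,\tau}(z,z')=\lambda_N^{-2d}\big(\varphi_d(z/\lambda_N)\varphi_d(z'/\lambda_N)+o(1)\big).
$$
Since $\varphi_d$ is bounded, $\varphi_d(0)=\rho$ and $L^2/\lambda_N\to0$, condition (ii) follows.

**(iii)** We sort the pairs by their number $q$ of components. The case $q=k$ does not occur, since $\sigma$ and $\tau$ would then have the same blocks and so be equal. By (3.4) and Lemma 3.3, the pairs outside $\mathcal R_N$ with $q=1$ contribute at most $N^Ce^{-2N^{1/3}}\to0$.

Now let $1<q<k$. All blocks have the same size, so $D_i$ contains the same number $s_i$ of blocks of $\sigma$ and of $\tau$, and $\sum_i(s_i-1)=k-q$. There are at most $k^N$ choices of $\sigma$, and at most $k^k$ ways to group its blocks into components. The partition $\tau$ is then determined by splitting each $D_i$ into $s_i$ parts, which can be done in at most $s_i^{|D_i|}=s_i^{Ns_i/k}$ ways. By Lemma 3.3, the pairs with given $s_1,\dots,s_q$ contribute at most
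$$
N^C\prod_{i=1}^q\theta(s_i)^N,\qquad \theta(s):=s^{s/k}\,k^{-\frac{s-1}{k-1}}. \tag{3.5}
$$
The function $\ln\theta$ is strictly convex and vanishes at $s=1$ and $s=k$. Hence $\theta(s)<1$ for $1<s<k$. As $1<q<k$, some $s_i$ lies strictly between $1$ and $k$, so (3.5) is exponentially small. The number of possible sequences $(s_i)$ depends only on $k$, and (iii) follows. $\diamondsuit$

## 4. Proofs of Lemmas 3.2 and 3.3.

*Proof of Lemma 3.2.* The characteristic function of the sum is
$$
\prod_{w\in W}\psi\Big(\frac{t\cdot w}{\sqrt N}\Big)^{N_w},\qquad \psi(s)=\frac{\sin(s/2)}{s/2}=1-\frac{s^2}{24}+O(s^4).
$$
It converges pointwise to $e^{-|t|^2/24}$, the characteristic function of $\varphi_p$.

The expansion at zero, together with $|\psi(s)|<1$ and $|\psi(s)|\le2/|s|$ for $s\ne0$, gives $\psi(s)^2\le(1+cs^2)^{-1}$ on $\mathbb R$ for some $c>0$. By Bernoulli's inequality,
$$
|\psi(s/\sqrt N)|^{N_w}\le(1+cs^2/N)^{-N_w/2}\le(1+c's^2)^{-1},
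$$
with $c'>0$ independent of $N$. The set $W$ spans $\mathbb R^p$, so it contains a basis $W_0$. Thus $\prod_{w\in W_0}(1+c'(t\cdot w)^2)^{-1}$ is an integrable majorant.

The characteristic functions therefore converge in $L^1$, and by Fourier inversion the densities converge uniformly. This holds along every sequence of admissible choices of the $w_n$, hence uniformly in that choice. $\diamondsuit$

*Proof of Lemma 3.3.* Regard $Y^1(\sigma),\dots,Y^d(\sigma)$ as linear forms in $X$. Their coefficient vectors span the $d$-dimensional space
$$
E_\sigma=\{(x_{\sigma_1},\dots,x_{\sigma_N}):x_1+\dots+x_k=0\}.
$$
The level sets of a vector in $E_\sigma\cap E_\tau$ are unions of blocks of both configurations, so such a vector is constant on each component. The vectors constant on each component form a $q$-dimensional space, which contains $(1,\dots,1)\notin E_\sigma$. Hence $\dim(E_\sigma\cap E_\tau)\le q-1$, and the $2d\times N$ coefficient matrix of $(Y(\sigma),Y(\tau))$ has rank at least
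$$
r=2d-(q-1)=d+k-q .
$$

Choose an invertible $r\times r$ submatrix. Its entries are integers, so its determinant has modulus at least $1$. Given the $X_n$ belonging to the other columns, the $r$ selected forms therefore have joint density at most $1$.

Since $\lambda_N\ge k^{N/d}/N$, formula (3.2) shows that $Z_\sigma\in B$ implies
$$
|Y(\sigma)|\le\delta_N:=N^2k^{-N/d}, \tag{4.1}
$$
and likewise for $\tau$. The probability in question is thus at most $(2\delta_N)^r\le N^Ck^{-N}k^{-N(k-q)/d}$. $\diamondsuit$

This completes the proof of Theorem 1.1.

## 5. The unrestricted problem.

Now let $N$ be any integer. Let $\tilde\Sigma_N$ contain one deterministically chosen representative of each class of $\{1,\dots,k\}^N$ modulo permutations of the spin values. The next statement is Conjecture 5.1 of [BK1], with the intensity corrected as before. The case $k=2$ is due to [BCP].

**Theorem 5.1:** *For fixed $k\ge2$ and independent uniform weights on $[0,1]$, let*
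$$
\tilde V^\beta(\sigma)=(k^N/k!)^{\frac1{k-1}}\sqrt{\frac{3k}{\pi N}}\;|Y^\beta(\sigma)| .
$$
*Then $\sum_{\sigma\in\tilde\Sigma_N}\delta_{(\tilde V^1(\sigma),\dots,\tilde V^{k-1}(\sigma))}$ converges weakly to the Poisson point process on $\mathbb R_+^{k-1}$ of constant intensity $\kappa_k$.*

*Proof.* Define $U_\sigma$ and $Z_\sigma$ as in Section 3, now with $\lambda_N=(k^N/k!)^{1/d}$. Lemma 3.3 and (4.1) remain valid, because their proofs used $\lambda_N$ only through the bound $\lambda_N\ge k^{N/d}/N$.

Let $\Sigma'_N\subset\tilde\Sigma_N$ consist of the configurations whose block sizes are all within $N^{2/3}$ of $N/k$. By Hoeffding's inequality, at most $2k\cdot k^Ne^{-2N^{1/3}}$ elements of $\{1,\dots,k\}^N$ fail this condition. In particular $|\Sigma_N'|\sim\lambda_N^d$.

With probability tending to one, no $\sigma\notin\Sigma'_N$ has $Z_\sigma\in B$. For configurations without empty blocks this follows from a union bound and Lemma 3.3 with $\tau=\sigma$. If some $\sigma$ with an empty block has $Z_\sigma\in B$, then by (4.1) all its block sums are at most $k\delta_N$. This forces $X_1\le k\delta_N$, an event of vanishing probability.

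It remains to apply Theorem 2.1 to $\Sigma'_N$, with $\mathcal R_N$ the set of pairs in $\Sigma_N'\times\Sigma_N'$ satisfying (3.3). Condition (i) follows from (3.1) as before.

For (iii), a union of $s$ blocks now has $sN/k+O(N^{2/3})$ elements. Each component therefore still contains equally many blocks of $\sigma$ and of $\tau$. The cases $q=1$ and $q=k$ are unchanged. The bound (3.5) acquires a factor $e^{O(N^{2/3})}$ and remains exponentially small.

For (ii), the vector $U_\sigma X$ now has mean $m_\sigma=\frac1{2\sqrt N}\sum_ne_{\sigma_n}$. Lemma 3.2 gives $p_\sigma\le C\lambda_N^{-d}$. It also gives, uniformly on $B$ and on $B\times B$ respectively,
$$
p_\sigma=\lambda_N^{-d}\big(\varphi_d(m_\sigma)+o(1)\big),\qquad
p_{\sigma,\tau}=\lambda_N^{-2d}\big(\varphi_d(m_\sigma)\varphi_d(m_\tau)+o(1)\big).
$$
By (3.4), $|\mathcal R_N|\sim|\Sigma_N'|^2$. So (ii) holds provided that the average of $\varphi_d(m_\sigma)$ over $\Sigma'_N$ has a positive limit $\rho$.

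By (3.1), the matrix $(e_a\cdot e_b/k)_{a,b}$ is the orthogonal projection onto $(1,\dots,1)^\perp$. Thus $e_a\cdot e_b=k\mathbf 1_{\{a=b\}}-1$, and $|m_\sigma|$ is invariant under permutations of the spin values. Up to $o(1)$, the average may therefore be taken over independent uniform spins. By the central limit theorem, $m_\sigma$ then converges in law to a centred Gaussian vector with covariance $I/4$. The average tends to the value at zero of the Gaussian density with covariance $I/12+I/4=I/3$, that is, to $\rho=(3/(2\pi))^{d/2}$.

Finally, the $\tilde V^\beta(\sigma)$ are the absolute values of the coordinates of $\sqrt{3/\pi}\,A^{1/2}Z_\sigma$. Their limiting intensity is $2^d\rho\,(3/\pi)^{-d/2}k^{-1/2}=\kappa_k$. $\diamondsuit$
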